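# A SHORT PROOF OF THE STORAGE CAPACITY ESTIMATE FOR THE PARAMETRICAL NEURAL NETWORK, WITH A CORRECTED CONSTANT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study exact one-step recognition of a randomly distorted pattern by the parametrical network with $N$ neurons, $q$ frequencies and independent uniformly distributed patterns. The $q^2N/\ln N$ capacity law of Litinskii, Kryzhanovsky and Fonarev is derived from one elementary inequality, used twice. For fixed $q$ the resulting constant is the best possible. It equals the published constant when $q=1$. When $q\ge2$ it is half the published constant, which we show to be too large.

## 1. INTRODUCTION

The papers [1-4] deal with an optical associative memory whose neurons exchange pulses of $q$ frequencies and two phases. The network has $N$ neurons and stores $p$ random patterns. It receives a copy of one pattern in which each phase is reversed with probability $a<1/2$ and each frequency is changed with probability $b<1$. Put $\rho=(1-2a)(1-b)$. The main result of ref. [1] estimates the probability of a recognition error by

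$$N\exp\left[-\frac{Nq^2\rho^2}{2p}\right], \tag{1}$$

and concludes that this probability vanishes as $N\to\infty$ whenever $p$ grows more slowly than

$$\bar p=\frac{Nq^2\rho^2}{2\ln N}. \tag{2}$$

The calculation is given in the Appendix of ref. [2]. There one computes exponential moments, obtains an equation of the fourth degree for the optimal parameter, and solves it approximately. For $q\ge2$ this derivation also has two gaps. First, the noise terms are treated as independent, although they are only uncorrelated, as ref. [4] notes. Second, only a reversal of the phase is estimated, although a neuron can also choose a wrong frequency. We know of no complete proof for this network with $q\ge2$. Rigorous results are available for the Hopfield model, $q=1$ [5,6], and for the Potts network [7].

Our proof, in sections 3 and 4, regards the competition between two states of a neuron as a vote with abstentions. It needs only the expected margin and the expected number of votes cast, and it gives an error bound for all finite $N$, $p$ and $q$. For fixed $q,a,b$ it shows that the error probability vanishes if $p\le(1-\varepsilon)\bar p/\kappa$, where $\varepsilon>0$ is fixed and

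$$\kappa=1\ \text{ for } q=1,\qquad \kappa=2\ \text{ for } q\ge2 .$$

This includes every $p=o(\bar p)$. For phase errors alone, the event actually estimated in refs. [1,2], the same proof gives the full value (2). Section 5 shows that for recognition of the whole pattern the factor $\kappa$ cannot be removed, so that for $q\ge2$ the constants in (1) and (2) are incorrect.

## 2. VECTOR FORMALISM

We use the vector form of the model [1]. A neuron has $2q$ states $\pm\vec e_1,\dots,\pm\vec e_q$, where $\vec e_k$ are the basis vectors of $R^q$. The stored patterns are $\vec X_\mu=(\vec x_{\mu1},\dots,\vec x_{\mu N})$, $\mu=1,\dots,p$, with $N\ge2$. All the vectors $\vec x_{\mu j}$ are independent and uniformly distributed over the $2q$ states. By the Hebb rule, an input $(\vec y_1,\dots,\vec y_N)$ produces the local fields

$$\vec h_i=\sum_{\mu=1}^p\sum_{j\ne i}\vec x_{\mu i}\,(\vec x_{\mu j}\cdot\vec y_j). \tag{3}$$

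The $i$-th neuron selects the coordinate of $\vec h_i$ of largest modulus, together with its sign. Equivalently, it takes a state $\vec v$ that maximizes $\vec v\cdot\vec h_i$. Ties may be resolved in any way.

The input is a distorted copy of one pattern, say $\vec X_1$. We condition on $\vec X_1$ throughout. The phase and frequency distortions at all the neurons are independent of each other and of the patterns. The probabilities $a<1/2$ and $b<1$ are fixed, and $b=0$ if $q=1$. The quantities

$$\xi_j=\vec x_{1j}\cdot\vec y_j$$

are then independent and equal $+1,0,-1$ with probabilities $(1-a)(1-b)$, $b$, $a(1-b)$. Their mean is $\rho>0$.

We write $\Pr_{\rm err}$ for the probability that one simultaneous update of all the neurons fails to give $\vec X_1$. This is the quantity to which (1) refers (see ref. [4], section 2.2).

## 3. VOTING INEQUALITY

Consider finitely many independent "votes" $w_l\in\{-1,0,1\}$. Suppose that $\sum_l \mathbf Ew_l\ge M\ge0$ and $\sum_l\mathbf Ew_l^2\le V$, where $V>0$. Put $s=M/V$ and

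$$g(w)=1-sw+\tfrac12s^2w^2>0 .$$

We have $g(0)=1$, $g(-1)\ge1$ and $g(1)g(-1)=1+s^4/4\ge1$. If $\sum w_l\le0$, every vote $+1$ can be paired with its own vote $-1$, so $\prod g(w_l)\ge1$. The probability of this event is therefore at most $\prod\mathbf Eg(w_l)$. Since $1+x\le e^x$, this product is at most $\exp(-sM+s^2V/2)$. Thus

$$\Pr\Big\{\sum_l w_l\le0\Big\}\le\exp\left[-\frac{M^2}{2V}\right]. \tag{4}$$

This is a bound of the Chernoff type [9], and we do not claim it as new. The substitution of $1-x+x^2/2$ for the exponential is borrowed from Catoni [10].

## 4. STORAGE CAPACITY OF NETWORK

If the $i$-th neuron errs, then $(\vec x_{1i}-\vec v)\cdot\vec h_i\le0$ for one of the $2q-1$ states $\vec v\ne\vec x_{1i}$. Fix $i$ and $\vec v$. Put $\vec d=\vec x_{1i}$ if $\vec v=-\vec x_{1i}$, and $\vec d=\vec x_{1i}-\vec v$ otherwise. The event in question is then $\vec d\cdot\vec h_i\le0$. The vector $\vec d$ has at most $\kappa$ nonzero coordinates, each equal to $\pm1$, and $\vec d\cdot\vec x_{1i}=1$. Hence Eq. (3) gives

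$$\vec d\cdot\vec h_i=\sum_{j\ne i}\xi_j+\sum_{\mu=2}^p\sum_{j\ne i}\zeta_\mu\eta_{\mu j},\qquad \zeta_\mu=\vec d\cdot\vec x_{\mu i},\quad\eta_{\mu j}=\vec x_{\mu j}\cdot\vec y_j. \tag{5}$$

All the variables $\xi_j,\zeta_\mu,\eta_{\mu j}$ in (5) take values in $\{-1,0,1\}$, and they are jointly independent. Indeed, for a given input the $\zeta_\mu$ and $\eta_{\mu j}$ are functions of distinct pattern components, and their distributions do not depend on that input. Each $\eta_{\mu j}$ has mean $0$ and mean square $1/q$. Each $\zeta_\mu$ is nonzero with probability at most $\kappa/q$.

Let $R=\sum_\mu\zeta_\mu^2$ be the number of interfering patterns that take part in the vote. We condition on the $\zeta_\mu$, a standard device for Hopfield networks (see, for example, ref. [8]). The terms of (5) become independent votes with $M=(N-1)\rho$ and $V=(N-1)(1+R/q)$. By (4),

$$\Pr\{\vec d\cdot\vec h_i\le0\mid\zeta\}\le\exp\left[-\frac{(N-1)q\rho^2}{2(q+R)}\right]. \tag{6}$$

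Now take an integer $r\ge\kappa p/q$. The difference $r-R$ is itself a sum of independent votes: $r$ certain votes $+1$ and the votes $-\zeta_\mu^2$. So (4) also bounds $\Pr\{R\ge r\}$, with $M=r-\kappa p/q$ and $V=2r$. We use (6) when $R<r$ and sum over $i$ and $\vec v$. This gives the error bound.

*For all $N\ge2$, $p$, $q$ and every integer $r\ge\kappa p/q$,*

$$\Pr\nolimits_{\rm err}\le(2q-1)N\left\{\exp\left[-\frac{(N-1)q\rho^2}{2(q+r)}\right]+\exp\left[-\frac{(r-\kappa p/q)^2}{4r}\right]\right\}. \tag{7}$$

It remains to choose $r$. Let $N\to\infty$, allowing $q$ to depend on $N$, and suppose that

$$p\le P,\qquad P/q^2\to\infty,\qquad P^2/(Nq^3)\to\infty . \tag{8}$$

For fixed $q$ the two limits say only that $P\gg\sqrt N$. Put $\Lambda=Nq^2\rho^2/(2\kappa P)$ and take $r=\lceil(1+\delta)\kappa P/q\rceil$ with a fixed $\delta>0$. In modulus, the first exponent in (7) is asymptotic to $\Lambda/(1+\delta)$. The second is of order $P/q$, which is much larger than $\Lambda$ by (8). Since $\delta$ is arbitrary, we have the counterpart of (1).

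*Under the conditions (8),*

$$\Pr\nolimits_{\rm err}\le4qN\exp\left[-(1-o(1))\frac{Nq^2\rho^2}{2\kappa P}\right]. \tag{9}$$

Finally, put

$$p_c=\frac{Nq^2(1-2a)^2(1-b)^2}{2\kappa\ln(Nq)}. \tag{10}$$

If $\ln q=o(N)$, the value $P=(1-\varepsilon)p_c$ satisfies both limits in (8), and $\Lambda=\ln(Nq)/(1-\varepsilon)$. Substitution in (9) gives the storage capacity.

*Let $0<\varepsilon<1$ be fixed, and let $q$ be fixed or, more generally, $\ln q=o(N)$. If $p\le(1-\varepsilon)p_c$, then $\Pr_{\rm err}\to0$ as $N\to\infty$.*

Suppose that, as in refs. [1,2], we count only the phase errors $\vec x_{1i}\cdot\vec h_i\le0$. Then only $\vec d=\vec x_{1i}$ occurs, and this vector has one nonzero coordinate. For such errors all three statements therefore hold with $\kappa=1$ for every $q$. With $q$ fixed, we recover the exponent in (1) and the value (2).

## 5. OVERLOADED NETWORK

The proof of the capacity estimate is complete. This section serves only to show that its constant cannot be improved.

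We use Kolmogorov's lower exponential bound ([11], Lemma 8.1). For every $\delta>0$ there are constants $C,c>0$ with the following property. Let $Z$ be a finite sum of independent variables with zero means and moduli at most $B$, and let $\sigma^2$ be its variance. Then

$$\Pr\{Z>\tau\}\ge\exp\left[-(1+\delta)\frac{\tau^2}{2\sigma^2}\right]\quad\text{if }\ \tau\ge C\sigma\ \text{ and }\ \tau B\le c\sigma^2. \tag{11}$$

Let $q$ be fixed and $p\sim\lambda p_c$ with a constant $\lambda>1$. Choose $\delta>0$ and $\theta$ so that

$$\gamma\equiv(1+\delta)(1+2\delta)^2/\lambda<\theta<1 .$$

We look for an error among the first $K=\lfloor N^\theta\rfloor$ neurons. For each $i\le K$ fix a competing state whose vector $\vec d_i$ has exactly $\kappa$ nonzero coordinates. The neuron certainly errs if $\vec d_i\cdot\vec h_i<0$. Put $\zeta_{\mu i}=\vec d_i\cdot\vec x_{\mu i}$ and $W_\mu=\sum_{j>K}\eta_{\mu j}$, and split (5) as

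$$\vec d_i\cdot\vec h_i=\sum_{j\ne i}\xi_j+U_i-Z_i,\qquad U_i=\sum_{\mu=2}^p\ \sum_{j\le K,\,j\ne i}\zeta_{\mu i}\eta_{\mu j},\qquad Z_i=-\sum_{\mu=2}^p\zeta_{\mu i}W_\mu .$$

By the law of large numbers, with probability tending to one the first sum is at most $(1+\delta)N\rho$ for all $i$. To bound $U_i$, condition on $\zeta_{2i},\dots,\zeta_{pi}$ and apply (4) to $t=\lceil\delta N\rho\rceil$ certain votes $+1$ and the terms of $-U_i$. We obtain

$$\Pr\{U_i\ge\delta N\rho\}\le\exp\left[-\frac{t^2}{2(t+Kp)}\right].$$

The modulus of this exponent is of order $N^{1-\theta}\ln N$. Hence, with probability tending to one, $U_i<\delta N\rho$ for all $i\le K$. It is now enough to find an $i\le K$ with $Z_i>\tau\equiv(1+2\delta)N\rho$.

The $W_\mu$ are independent, with $\mathbf EW_\mu^2=(N-K)/q$ and $\mathbf EW_\mu^4\le3N^2$. By the inequalities of Markov and Chebyshev, the relations

$$\max_{\mu\ge2}|W_\mu|\le N^{4/5},\qquad\Big|\sum_{\mu=2}^pW_\mu^2-\frac{(p-1)(N-K)}q\Big|\le Np^{3/4}$$

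hold outside an event of probability at most $3pN^{-6/5}+3p^{-1/2}\to0$. Fix any values of the $W_\mu$ that satisfy them. The estimates below are uniform in these values.

The $\zeta_{\mu i}$ with $\mu\ge2$, $i\le K$ are independent of each other and of the $W_\mu$. They have mean $0$ and mean square $\kappa/q$. Thus $Z_1,\dots,Z_K$ are now independent. Each has variance $\sigma^2\sim\kappa pN/q^2$, and its terms are bounded by $B=N^{4/5}$. Moreover,

$$\frac{\tau^2}{2\sigma^2}\sim\frac{(1+2\delta)^2}{\lambda}\ln N,\qquad\frac{\tau B}{\sigma^2}=O(N^{-1/5}\ln N).$$

So (11) applies for large $N$, and each event $Z_i>\tau$ has conditional probability at least $N^{-\gamma-o(1)}$. The conditional probability that none of them occurs is at most $\exp(-N^{\theta-\gamma-o(1)})\to0$. We have proved the converse statement.

*If $q$ is fixed and $p\sim\lambda p_c$ with a constant $\lambda>1$, then $\Pr_{\rm err}\to1$ as $N\to\infty$.*

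For example, let $q\ge2$ and $p\sim\frac34\bar p$, so that $\lambda=3/2$. Then the expression (1) tends to zero, while the true error probability tends to one.

## 6. DISCUSSION

The proof shows where each factor in (10) comes from. An interfering pattern takes part in a vote only if, at the updated neuron, it carries one of the contested frequencies. This has probability $1/q$ in a contest between two phases and $2/q$ in a contest between two frequencies. A participating pattern then casts a vote only at those neurons where its frequency matches the input, which gives another factor $1/q$.

When $q=1$ we have $R=p-1$, and (6) alone gives $\Pr_{\rm err}\le N\exp[-(N-1)\rho^2/(2p)]$ for all $N$ and $p$. This leads to the Hopfield capacity of ref. [5]. Likewise, if the independence assumed in refs. [1,2] were granted, their whole calculation would reduce to (4) with $M=(N-1)\rho$ and $V=(N-1)(1+p/q^2)$. Dispensing with that assumption costs just one more use of (4).

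Some restriction such as (8) is unavoidable in an estimate of the form (1). For $p=1$ and $a>0$, the input equals $-\vec X_1$ with probability $[a(1-b)]^N$, and then so does the output. This probability does not depend on $q$, whereas (1) tends to zero as $q$ grows. The bound (7) needs no such restriction.

The case $q=2$ provides an independent check of the factor $\kappa$. A rotation by $45^\circ$ gives the familiar representation of the four states $\pm\vec e_1,\pm\vec e_2$ by two Ising spins. The network becomes a Hopfield network of $2N$ spins with the couplings inside each pair removed. For $a=b=0$, Eq. (10) gives $p_c\sim N/\ln N$. This agrees with the Hopfield value for $2N$ spins [5,6], while (2) is twice as large.

For the Potts-glass network with undistorted input, refs. [2,3] report the capacity $Nq(q-1)/(4\ln N)$. Compared with this value, the gain of the parametrical network at fixed $q\ge2$ is $q/(q-1)$ rather than $2q/(q-1)$. This comparison concerns exact recognition. We make no claim about loads proportional to $N$ at which a small fraction of wrong neurons is tolerated.

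Finally, the conclusions of sections 4 and 5 also hold for one sequential pass over the neurons in the order $1,\dots,N$. Such a pass is free of errors exactly when each neuron $i$ responds correctly to the input with $\vec y_1,\dots,\vec y_{i-1}$ replaced by their correct values. This input is still independent of the other patterns, and its $\xi_j$ are independent with means at least $\rho$. Section 4 therefore applies unchanged. In section 5 the replacement leaves the $Z_i$ and the bound on $U_i$ as they were, and it alters the first sum by at most $2K=o(N)$.

## REFERENCES

[1] L.B. Litinskii, B.V. Kryzhanovsky, A. Fonarev. Operator formalism for optical neural network based on the parametrical four-wave mixing process. arXiv:1208.1774 (2012).

[2] B.V. Kryzhanovsky, L.B. Litinskii, A.L. Mikaelyan. Parametrical neural network. arXiv:cond-mat/0212541 (2002).

[3] B.V. Kryzhanovsky, L.B. Litinskii, A.L. Mikaelian. Vector-neuron models of associative memory. arXiv:cond-mat/0412680 (2004).

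[4] L.B. Litinskii. Parametrical neural networks and some other similar architectures. arXiv:cs/0608073 (2006).

[5] R.J. McEliece, E.C. Posner, E.R. Rodemich, S.S. Venkatesh. The capacity of the Hopfield associative memory. *IEEE Trans. Inform. Theory* 33, 461-482 (1987).

[6] A. Bovier. Sharp upper bounds on perfect retrieval in the Hopfield model. *J. Appl. Probab.* 36, 941-950 (1999).

[7] M. Löwe, F. Vermet. The capacity of q-state Potts neural networks with parallel retrieval dynamics. *Statist. Probab. Lett.* 77, 1505-1514 (2007).

[8] M. Demircigil, J. Heusel, M. Löwe, S. Upgang, F. Vermet. On a model of associative memory with huge storage capacity. arXiv:1702.01929 (2017).

[9] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23, 493-507 (1952).

[10] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48, 1148-1185 (2012).

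[11] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, Berlin (1991).
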